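# The Exact Chernoff Exponent for Sampling a Non-Monotone Submodular Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much spread negative marginal values add to samples of the multilinear extension. Let $f$ be a non-negative submodular function with marginal values in $[-\underline d,\bar d]$ and multilinear extension $F$, and let $R(\mathbf y)$ be the random set with inclusion probabilities $\mathbf y\in[\ell,u]^E$. We prove that $\Pr[f(R(\mathbf y))\ge tF(\mathbf y)]\le e^{-F(\mathbf y)I(t)}$ for an explicit exponent $I(t)$, and that this exponent is optimal for every choice of $\bar d,\underline d,\ell,u$ and $t$. For marginal values in $[-1,1]$ and unrestricted $\mathbf y$ it equals $t\ln t-2t+2\sqrt t$, and the worst case is a product of two truncated Poisson variables. In particular the tail has Poisson decay, which settles a question of Vondrák (2010). For unrestricted $\mathbf y$, the same exponent is optimal for the two-sided relative error of a sample average. We also prove the optimal bound $\Pr[f(R(\mathbf y))=0]\le e^{-F(\mathbf y)/\max(\bar d,\underline d)}$.

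## 1 Introduction

Many of the best algorithms for submodular maximisation work with the multilinear extension, the expected value of the objective on a random set. Examples are the continuous greedy algorithm [1], its measured version for non-monotone objectives [2], and the decreasing-threshold method [3]. With only a value oracle, they estimate the extension by sampling, so their cost depends on how well the samples concentrate.

Segui-Gasco and Shin [4] adapted the decreasing-threshold method to non-monotone functions. They keep separate bounds $\bar d$ and $\underline d$ on the positive and negative marginal values. Through Hoeffding's inequality they pay a factor $((\bar d+\underline d)/\bar d)^2$, which they attribute to the extra spread caused by negative marginal values. Their update rule also keeps every coordinate at most $1-1/e$. Faster algorithms have since been found by other routes [5, 6], but this setting raises a basic question. *Given $\bar d$, $\underline d$ and a range for the coordinates, exactly how much spread can a sample have?*

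For monotone functions the answer is known: the classical Chernoff bounds hold unchanged, so linear functions are the worst case [7, 8]. The lower-tail bound also holds under dependent rounding and negative dependence [7, 9, 10].

For non-monotone functions the standard bounds are due to Vondrák [8]. He showed that when $\bar d=\underline d=1$ the function is $(2,0)$-self-bounding. This means that the decreases caused by changing one element of $S$ are each at most $1$ and sum to at most $2f(S)$. By [11], a sample $Z$ with mean $\mu$ then satisfies
$$\Pr[Z\ge(1+\delta)\mu]\le e^{-\delta^2\mu/(4+5\delta/3)},\qquad \Pr[Z\le(1-\delta)\mu]\le e^{-\delta^2\mu/4}.\tag{1}$$
The first bound decays only exponentially in $\delta$, and Vondrák left open whether this is necessary. Bounds for self-bounding functions have since been refined [12]. We show in Section 2, however, that the self-bounding property alone must lose at least half of the exponent for large $\delta$.

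We find the optimal upper-tail exponent for all values of the parameters (Theorems 3.4 and 3.5). For unrestricted coordinates, the effective scale is $\bar d+\underline d$ near the mean and falls to $\max(\bar d,\underline d)$ far above it. If the coordinates are bounded away from $1$, as in the measured continuous greedy algorithm, it falls to $\bar d$. We deduce the optimal exponent for two-sided relative error (Corollary 3.6). By a separate argument we find the optimal exponent for a sample of value zero, which is four times the one in (1) (Theorem 3.8).

**Definitions.** Let $E$ be a finite set, and write $f_S(i)=f(S+i)-f(S)$ and $x_+=\max(x,0)$. Throughout, $f:2^E\to\mathbb R_{\ge0}$ is submodular, and $\bar d,\underline d>0$ satisfy $-\underline d\le f_S(i)\le\bar d$ for all $S$ and $i$. The random set $R(\mathbf y)$ contains each $i$ independently with probability $y_i$, and $F(\mathbf y)=\mathbb E f(R(\mathbf y))$. We write $W_m$ for the average of $f$ over $m$ independent copies of $R(\mathbf y)$. Relative entropy is denoted by $\mathrm{KL}$, and
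$$\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

When proving tail bounds we may assume that $\mathbf y\in(0,1)^E$, because fixing the deterministic coordinates preserves our assumptions on $f$. We may also assume that $m=1$. Indeed, $mW_m$ is one sample of the sum of $m$ copies of $f$ on disjoint ground sets, and this sum has the same marginal bounds.

We use three known results. The first comes from applying the Lovász extension lower bound to each side of a partition.

**Lemma 1.1** (from the appendix of [13]). *Let $S\subseteq E$ and $\mathbf z\in[0,1]^E$, and let $\sigma,\tau$ be independent and uniform on $[0,1]$. Then*
$$F(\mathbf z)\ge\mathbb E f\big(\{i\in S:z_i>\sigma\}\cup\{i\notin S:z_i>\tau\}\big).$$

**Lemma 1.2** (Maurer [14]). *Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. Suppose that $Z-Z_i\le1$ for all $i$ and that $\sum_i(Z-Z_i)^2\le aZ$, where $a\ge1$. Then $\Pr[Z\le\mathbb EZ-s]\le e^{-s^2/(2a\mathbb EZ)}$ for $s>0$.*

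**Lemma 1.3** (Harris [15]). *Under a product measure, if $\chi$ is a bounded non-decreasing function and $\mathcal A$ is a decreasing event of positive probability, then $\mathbb E[\chi\mid\mathcal A]\le\mathbb E\chi$.*

## 2 Exponent

Fix $0\le\ell\le u\le1$ with $\ell<1$ and $u>0$. For $0<b<1$ and $b\le\alpha\le1$, define
$$k_b(\alpha)=\frac\alpha b\,\mathrm{kl}\Big(\frac b\alpha\Big\|\,b\Big)=-\ln\alpha+\frac{\alpha-b}{b}\ln\frac{1-b/\alpha}{1-b}.$$
This extends continuously to $b=0$ as $k_0(\alpha)=\alpha-1-\ln\alpha$, for $0<\alpha\le1$. A binomial variable with success probability $b$ and mean $\alpha p$ reaches $p$ with probability about $e^{-pk_b(\alpha)}$. For $0<\rho\le1$ and $t\ge1$, put
$$J(\rho)=\min\left\{\frac{k_\ell(\alpha)}{\bar d}+\frac{k_{1-u}(\beta)}{\underline d}\;:\;\alpha\in[\ell,1],\ \beta\in[1-u,1],\ \alpha\beta=\rho\right\},\qquad I(t)=t\,J(1/t).\tag{2}$$
The function $J$ is finite on $\mathcal D=[\ell(1-u),1]\cap(0,1]$, and we set it to $+\infty$ elsewhere. The following cases show how the exponent behaves.

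- **Equal bounds.** If $\ell=0$, $u=1$ and $\bar d=\underline d=d$, the minimum is at $\alpha=\beta$, and $I(t)=(t\ln t-2t+2\sqrt t)/d$.

- **Small deviations.** Since $k_b(1-x)\sim x^2/(2(1-b))$, as $\delta\to0$ we have
$$I(1+\delta)\sim\frac{\delta^2}{2\big((1-\ell)\bar d+u\underline d\big)}.$$

- **Large deviations.** If $\ell=0$ and $u=1$, then $I(t)\sim t\ln t/\max(\bar d,\underline d)$ as $t\to\infty$, because $x-1\le k_0(e^{-x})\le x$.

- **Capped coordinates.** If $\ell=0$ and $u<1$, every feasible $\alpha$ is at most $\rho/(1-u)$. Hence, whatever $\underline d$ is,
$$I(t)\ge\frac{s\ln s-s+1}{(1-u)\bar d}\qquad\text{when }s=(1-u)t\ge1.\tag{3}$$

- **Uniform sampling.** If $\ell=u=\frac12$, then $I(t)=\infty$ for $t>4$. This recovers the bound $F(\frac12,\dots,\frac12)\ge\frac14\max f$ of [16].

The exponent cannot be derived from the self-bounding property. Let $\phi(s)=s^2/(2L)$ for $s\le L$ and $\phi(s)=s-L/2$ otherwise. Then $\phi(|S|)$ is $(2,0)$-self-bounding, since $\phi$ is convex, $\phi'\le1$ and $s\phi'(s)\le2\phi(s)$. Let $|R|$ be Poisson with mean $\theta=L\sqrt{\ln t/t}$, and let $L\to\infty$. The mean of $\phi(|R|)$ is $\mu\sim L\ln t/(2t)$. The level $t\mu$ is reached once $|R|\ge s=t\mu+L/2$, which has probability at least $e^{-s\ln(s/\theta)-o(L)}$. For large $t$ this gives an exponent of at most $(\frac12+o(1))\,t\ln t$.

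Our proof begins with Marton's sequential coupling [17]. Sharp costs of the type $k_b$ for such couplings come from the work of Samson [18] and of Gozlan, Roberto, Samson and Tetali [19]. The coupling writes $R(\mathbf y)$ as an independent perturbation of a set of high value. The new ingredient is a sharp lower bound on the value that survives this perturbation, in terms of its entropy cost (Lemma 3.2).

## 3 Exponent Analysis

The analysis has four parts. We prove the upper-tail bound, show that it is tight, treat the lower tail, and then return to the sampling step of [4].

**Upper Tail.** We begin with two properties of the functions in (2).

**Lemma 3.1.** *(a) If $0\le b\le p\le\alpha\le1$ and $0<p<1$, then $k_b(\alpha)\le k_p(\alpha)$. (b) The function $J$ is convex and non-increasing on $\mathcal D$, and $J(1)=0$.*

*Proof.* The function $\mathrm{kl}$ is jointly convex and vanishes at $(0,0)$. Therefore $\mathrm{kl}(b/\alpha\|b)\le\frac bp\,\mathrm{kl}(p/\alpha\|p)$. This gives (a) for $b>0$, and the case $b=0$ follows by continuity.

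For $b>0$ and $q=be^x$, differentiation gives
$$\frac{d}{dx}k_b(e^{-x})=\frac{-\ln(1-q)}{q}+\frac{\ln(1-b)}q .$$
Both terms increase with $q$. For $b=0$ the derivative is $1-e^{-x}$. So $k_b(e^{-x})$ is convex in $x$; it is also non-negative and vanishes at $x=0$.

The function $x\mapsto J(e^{-x})$ is an infimal convolution of two such functions. It has the same three properties, and is therefore non-decreasing for $x\ge0$. Composing it with the convex decreasing map $\rho\mapsto-\ln\rho$ gives (b). ∎

Next we bound the multilinear extension around a set $S$. In the statement, $\gamma_i$ is the probability that $R(\mathbf z)$ agrees with $S$ on element $i$.

**Lemma 3.2.** *Let $S\subseteq E$ and $\mathbf z\in[0,1]^E$. Put $\gamma_i=z_i$ for $i\in S$ and $\gamma_i=1-z_i$ for $i\notin S$. Suppose that all $\gamma_i$ are positive, that $\gamma_i\ge\ell$ on $S$, and that $\gamma_i\ge1-u$ outside $S$. Define*
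$$K(S,\mathbf z)=\sum_{i\in S}k_\ell(\gamma_i)+\sum_{i\notin S}k_{1-u}(\gamma_i).$$
*Then there is $\rho\in\mathcal D$ with $F(\mathbf z)\ge\rho f(S)$ and $K(S,\mathbf z)\ge J(\rho)f(S)$.*

*Proof.* Let $M=f(S)$. If $M=0$, take $\rho=1$. Otherwise define, for $\sigma,\tau\in[0,1)$,
$$G(\sigma)=\min\Big\{1,\frac{\bar d}M\big|\{i\in S:\gamma_i\le\sigma\}\big|\Big\},\qquad H(\tau)=\min\Big\{1,\frac{\underline d}M\big|\{i\notin S:\gamma_i\le\tau\}\big|\Big\},$$
and set $G(1)=H(1)=1$. These are distribution functions.

Form $T(\sigma,\tau)$ from $S$ by removing each $i\in S$ with $\gamma_i\le\sigma$ and adding each $i\notin S$ with $\gamma_i\le\tau$. A removal loses at most $\bar d$, an addition loses at most $\underline d$, and $f\ge0$. Hence
$$f(T(\sigma,\tau))\ge M\big(1-G(\sigma)-H(\tau)\big)_+ .$$
Lemma 1.1, with $1-\tau$ in place of $\tau$, now gives
$$F(\mathbf z)\ge M\int_0^1\!\!\int_0^1\big(1-G(\sigma)-H(\tau)\big)_+\,d\sigma\,d\tau.\tag{4}$$

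The integrand is the joint tail of two oppositely ordered random variables. Take $U$ uniform on $(0,1)$ and set
$$X=\min\{\sigma:G(\sigma)\ge U\},\qquad Y=\min\{\tau:H(\tau)\ge1-U\}.$$
Then $X>\sigma$ and $Y>\tau$ hold together exactly when $G(\sigma)<U<1-H(\tau)$. So the integral in (4) equals $\rho:=\mathbb E[XY]$.

The variable $X$ takes values in $\{\gamma_i:i\in S\}\cup\{1\}$, and $Y$ takes values in $\{\gamma_i:i\notin S\}\cup\{1\}$. Thus $XY\in\mathcal D$ and $\rho\in\mathcal D$. For $\gamma<1$ we have
$$\Pr[X=\gamma]\le\frac{\bar d}M\big|\{i\in S:\gamma_i=\gamma\}\big|,$$
and the corresponding bound holds for $Y$. Since $k_b\ge0$ and $k_b(1)=0$, it follows that
$$K(S,\mathbf z)\ge M\,\mathbb E\left[\frac{k_\ell(X)}{\bar d}+\frac{k_{1-u}(Y)}{\underline d}\right]\ge M\,\mathbb E J(XY)\ge MJ(\rho).$$
The second inequality is the definition of $J$, and the third is Jensen's inequality. ∎

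The coupling supplies the points $\mathbf z$ to which this lemma is applied.

**Lemma 3.3.** *Let $\mathbf y\in[\ell,u]^E\cap(0,1)^E$, let $P$ be the law of $R(\mathbf y)$, and let $S$ be a random set with any law $Q$. There are points $\mathbf z^S$ satisfying the hypotheses of Lemma 3.2 such that*
$$\mathbb EF(\mathbf z^S)=F(\mathbf y)\qquad\text{and}\qquad\mathbb EK(S,\mathbf z^S)\le\mathrm{KL}(Q\|P).$$

*Proof.* Order $E$, and let $S_{<i}$ be the part of $S$ preceding $i$. Put $q_i=\Pr[i\in S\mid S_{<i}]$, and define $\mathbf z^S$ by
$$\gamma_i=\min\Big\{1,\frac{y_i}{q_i}\Big\}\quad(i\in S),\qquad\gamma_i=\min\Big\{1,\frac{1-y_i}{1-q_i}\Big\}\quad(i\notin S).$$
These numbers are at least $y_i$ and $1-y_i$ respectively, so the hypotheses of Lemma 3.2 hold.

Given $S$, draw $R$ as $R(\mathbf z^S)$. The set $R_{<i}$ depends only on $S_{<i}$ and on independent coins. Therefore
$$\Pr[i\in R\mid S_{<i},R_{<i}]=\min(q_i,y_i)+(1-q_i)-\min(1-q_i,1-y_i)=y_i .$$
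So $R$ has law $P$, which proves the first claim.

For the second claim, condition on $S_{<i}$. If $q_i\ge y_i$, then element $i$ contributes to $K$ only when $i\in S$. By Lemma 3.1(a), its expected contribution is
$$q_i\,k_\ell(y_i/q_i)\le q_i\,k_{y_i}(y_i/q_i)=\mathrm{kl}(q_i\|y_i).$$
If $q_i<y_i$, the same calculation applies with $1-q_i$, $1-y_i$ and $1-u$. By the chain rule, $\sum_i\mathbb E\,\mathrm{kl}(q_i\|y_i)=\mathrm{KL}(Q\|P)$. ∎

**Theorem 3.4.** *Let $\mathbf y\in[\ell,u]^E$, and let $\mu>0$ satisfy $\mu\ge F(\mathbf y)$. For all $t\ge1$ and $m\ge1$,*
$$\Pr[W_m\ge t\mu]\le e^{-m\mu I(t)}.$$

*Proof.* Assume that $m=1$, that $\mathbf y\in(0,1)^E$, and that the event has probability $\pi>0$. Let $Q$ be $P$ conditioned on the event, and draw $S$ from $Q$. Then $\mathrm{KL}(Q\|P)=-\ln\pi$ and $M:=\mathbb Ef(S)\ge t\mu$.

Apply Lemma 3.2 to each pair $(S,\mathbf z^S)$ from Lemma 3.3, obtaining numbers $\rho_S\in\mathcal D$. Their weighted average $\bar\rho=\mathbb E[\rho_Sf(S)]/M$ lies in $\mathcal D$ and satisfies
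$$\bar\rho\le\frac{\mathbb EF(\mathbf z^S)}M=\frac{F(\mathbf y)}M\le\frac1t .$$
By Lemma 3.1(b) and Jensen's inequality with weights $f(S)/M$,
$$-\ln\pi\ge\mathbb E\big[f(S)J(\rho_S)\big]\ge MJ(\bar\rho)\ge t\mu J(1/t)=\mu I(t).\qquad∎$$

**Tightness.** The matching example is the cut function of a complete bipartite digraph, truncated on both sides.

**Theorem 3.5.** *Fix $\bar d,\underline d,\ell,u$ and $t>1$ with $I(t)<\infty$. There is a sequence of non-negative submodular functions with marginal values in $[-\underline d,\bar d]$, and points $\mathbf y\in[\ell,u]^E$ with $F(\mathbf y)\to\infty$, such that for every $m$,*
$$\Pr[W_m\ge tF(\mathbf y)]\ge e^{-(1+o(1))\,mF(\mathbf y)I(t)}.$$

*Proof.* Let $(\alpha,\beta)$ attain $J(1/t)$, and let $M\to\infty$. Put $p=\lceil M/\bar d\rceil$ and $q=\lceil M/\underline d\rceil$. Let $a=\ell$ if $\ell>0$, and $a=1/M$ otherwise. Let $b=1-u$ if $u<1$, and $b=1/M$ otherwise.

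Take disjoint sets $A$ and $B$ of sizes $\lfloor\alpha p/a\rfloor$ and $\lfloor\beta q/b\rfloor$. Set $y_i=a$ on $A$ and $y_i=1-b$ on $B$. For large $M$ we have $|A|\ge p$ and $|B|\ge q$, and all coordinates lie in $[\ell,u]$. On $E=A\cup B$ define
$$f(S)=M\,\min\Big\{1,\frac{|S\cap A|}p\Big\}\,\min\Big\{1,\frac{|B\setminus S|}q\Big\}.$$
For $i\in A\setminus S$ and $j\in B\setminus S$, the marginal values are
$$f_S(i)=\frac Mp\,\mathbf 1\big[|S\cap A|<p\big]\min\Big\{1,\frac{|B\setminus S|}q\Big\},\qquad f_S(j)=-\frac Mq\,\mathbf 1\big[|B\setminus S|\le q\big]\min\Big\{1,\frac{|S\cap A|}p\Big\}.$$
Both are non-increasing in $S$, so $f$ is submodular. Both lie in $[-\underline d,\bar d]$.

The variables $X=|R(\mathbf y)\cap A|$ and $Y=|B\setminus R(\mathbf y)|$ are independent binomials, with means in $(\alpha p-1,\alpha p]$ and $(\beta q-1,\beta q]$. Hence $F(\mathbf y)\le M\alpha\beta=M/t$. By Chebyshev's inequality, $F(\mathbf y)/M\to1/t$.

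We use the standard estimate $\Pr[\mathrm{Bin}(N,a)=p]\ge e^{-N\mathrm{kl}(p/N\|a)}/(N+1)$. With $N=|A|=O(M^2)$, it gives
$$-\ln\Pr[X=p]\le p\,k_a(Na/p)+O(\ln M)=p\,k_\ell(\alpha)+o(M).$$
In the same way, $-\ln\Pr[Y=q]\le q\,k_{1-u}(\beta)+o(M)$. So a sample has value $M\ge tF(\mathbf y)$ with probability at least $e^{-MJ(1/t)-o(M)}$. Requiring this of all $m$ samples proves the theorem. ∎

**Lower Tail.** For unrestricted coordinates, the upper tail is the heavier one in the worst case. This determines the exponent for relative error.

**Corollary 3.6.** *Let $I$ be defined with $\ell=0$ and $u=1$. For every $\mathbf y$ and every $\delta>0$,*
$$\Pr\big[|W_m-F(\mathbf y)|\ge\delta F(\mathbf y)\big]\le2e^{-mF(\mathbf y)I(1+\delta)}.$$
*For no $\bar d,\underline d,\delta$ can $I(1+\delta)$ be replaced by a larger number.*

*Proof.* Assume that $m=1$ and $F(\mathbf y)>0$. As observed in [8],
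$$\sum_{i\in S}\big(f(S)-f(S-i)\big)_+\le f(S),\qquad\sum_{i\notin S}\big(f(S)-f(S+i)\big)_+\le f(S).$$
Indeed, removing (or adding) all the elements with a positive term loses at least the sum of those terms, by submodularity, and $f\ge0$. So the squares of all these terms sum to at most $(\bar d+\underline d)f(S)$. Lemma 1.2, applied to $f/\max(\bar d,\underline d)$, gives
$$\Pr[W_1\le(1-\delta)F(\mathbf y)]\le e^{-\delta^2F(\mathbf y)/(2(\bar d+\underline d))}.$$

Now put $t=1+\delta$, and in (2) take $\alpha=t^{-\bar d/(\bar d+\underline d)}$ and $\beta=t^{-\underline d/(\bar d+\underline d)}$. Using $k_0(e^{-x})\le x^2/2$ and $\ln t\le\sqrt t-1/\sqrt t$, we get
$$I(t)\le\frac{t\ln^2t}{2(\bar d+\underline d)}\le\frac{\delta^2}{2(\bar d+\underline d)}.$$
The lower tail is therefore at most $e^{-F(\mathbf y)I(1+\delta)}$. Theorem 3.4 bounds the upper tail, and Theorem 3.5 gives optimality. ∎

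We now turn to the far end of the lower tail. Call a non-empty family of sets a *lattice* if it is closed under union and intersection. The zeros of $f$, if there are any, form a lattice. We bound the probability of a lattice by the expected distance to it, measured with random weights. This is in the spirit of the random-perturbation bounds on partition functions in [20], and our use of Lemma 1.3 resembles the proof of Janson's inequality [21].

Let $\mathbf y\in(0,1)^E$. Independently for each $i$, take two independent variables:

- $N_i$, which is Poisson with mean $\theta_i=-\ln y_i$;
- $N_i'$, which is Poisson with parameter $-\ln(1-y_i)$, conditioned to be positive.

Set $\xi_i=N_i'$ if $N_i=0$, and $\xi_i=-N_i$ otherwise. Then $\xi_i$ is a non-zero integer, and $R=\{i:\xi_i>0\}$ has the law of $R(\mathbf y)$. The positive and negative parts $\xi_i^+$ and $\xi_i^-$ are Poisson with means $-\ln(1-y_i)$ and $-\ln y_i$. In particular, replacing $\mathbf y$ by $\mathbf 1-\mathbf y$ replaces the law of $\xi$ by that of $-\xi$. Write $\xi(T)=\sum_{i\in T}\xi_i$.

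**Lemma 3.7.** *Let $\mathcal L$ be a lattice, let $\Gamma\in\mathcal L$, and put*
$$\nu=\max_{T\in\mathcal L}\xi(T)-\max_{T\in\mathcal L,\ T\supseteq\Gamma}\xi(T).$$
*If $\Pi$ is an independent Poisson variable with mean $\lambda$, then*
$$e^{-\mathbb E\min(\Pi,\nu)}\ge1-(1-e^{-\lambda})(1-e^{-\mathbb E\nu}).$$

*Proof.* We first show that, for every integer $c\ge0$,
$$\Pr[\nu\le c]\ge e^{-\mathbb E(\nu-c)_+}.\tag{5}$$
By Jensen's inequality, it suffices to prove (5) after conditioning on everything except $x=(N_i)_{i\in\Gamma}$. Write $\psi(x)=(\nu(x)-c)_+$. When $x=0$ all weights on $\Gamma$ are positive, so $\xi(T\cup\Gamma)\ge\xi(T)$ for every $T$. Hence $\psi(0)=0$.

The maximisers of $\xi(T)$ over $\mathcal L$ are closed under union, so there is a largest one, $T^*(x)$. It can only shrink when the weights decrease. To see this, let $\xi'\le\xi$ have largest maximisers $T'$ and $T$ respectively. Then
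$$\xi(T\cup T')-\xi(T)\ge\xi'(T'\setminus T)=\xi'(T')-\xi'(T\cap T')\ge0,$$
so $T\cup T'$ is a maximiser for $\xi$, and $T'\subseteq T$.

Raising $x_i$ by one lowers $\xi_i$ by a positive integer $j$. The second maximum in the definition of $\nu$ falls by exactly $j$. The first falls by at most $j$, with equality exactly when some maximiser for the new weights contains $i$. So $\nu$ is non-decreasing in $x$, and
$$\psi(x+\mathbf 1_i)>\psi(x)\iff\nu(x+\mathbf 1_i)>c\ \text{ and }\ i\notin T^*(x+\mathbf 1_i).$$
The condition on the right is preserved when $x$ increases. Therefore
$$\chi(x)=\sum_{i\in\Gamma}\theta_i\,\mathbf 1\big[\psi(x+\mathbf 1_i)>\psi(x)\big]$$
is non-decreasing.

Let $x^s$ have independent Poisson coordinates with means $s\theta_i$. For any $\varphi$ of at most linear growth,
$$\frac d{ds}\mathbb E\varphi(x^s)=\sum_i\theta_i\,\mathbb E\big[\varphi(x^s+\mathbf 1_i)-\varphi(x^s)\big].$$
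Applying this to $\mathbf 1[\psi=0]$ and to $\psi$ gives
$$-\frac d{ds}\ln\Pr[\psi(x^s)=0]=\mathbb E\big[\chi(x^s)\mid\psi(x^s)=0\big]\le\mathbb E\chi(x^s)\le\frac d{ds}\mathbb E\psi(x^s).$$
The first inequality is Lemma 1.3. The second holds because $\psi$ is non-decreasing and integer-valued. Integrating over $s\in[0,1]$ proves (5).

Now let $g(\lambda)=\mathbb E(\nu-\Pi)_+$. By (5) and Jensen's inequality,
$$g'(\lambda)=\Pr[\nu\le\Pi]-1\ge e^{-g(\lambda)}-1 .$$
So $e^\lambda(e^{g(\lambda)}-1)$ is non-decreasing, and $e^{g(\lambda)}\ge1+e^{-\lambda}(e^{\mathbb E\nu}-1)$. Since $\mathbb E\min(\Pi,\nu)=\mathbb E\nu-g(\lambda)$, multiplying by $e^{-\mathbb E\nu}$ proves the lemma. ∎

**Theorem 3.8.** *For every $\mathbf y\in[0,1]^E$,*
$$\Pr[f(R(\mathbf y))=0]\le e^{-F(\mathbf y)/\max(\bar d,\underline d)},$$
*and the constant in the exponent is optimal.*

*Proof.* Assume that $\mathbf y\in(0,1)^E$. For a lattice $\mathcal L$, define
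$$D_{\mathcal L}=\min_{T\in\mathcal L}\sum_{i\in T\triangle R}|\xi_i|=\xi(R)-\max_{T\in\mathcal L}\xi(T).$$
We prove by induction on $|E|$ that
$$\Pr[R\in\mathcal L]\le e^{-\mathbb ED_{\mathcal L}}.\tag{6}$$
This is trivial for $E=\emptyset$. Otherwise fix $v\in E$, and consider the following families on $E-v$:
$$\mathcal L_1=\{T-v:v\in T\in\mathcal L\},\qquad\mathcal L_0=\{T\in\mathcal L:v\notin T\},\qquad\mathcal L'=\mathcal L_0\cup\mathcal L_1 .$$
Each is a lattice or is empty.

If $\mathcal L_1$ is empty, then $D_{\mathcal L}=D_{\mathcal L_0}+\xi_v^+$ and $\Pr[R\in\mathcal L]=e^{-\mathbb E\xi_v^+}\Pr[R-v\in\mathcal L_0]$, so (6) follows by induction. The case where $\mathcal L_0$ is empty is symmetric.

Suppose that neither is empty, and put $\nu_j=D_{\mathcal L_j}-D_{\mathcal L'}\ge0$. One of $\nu_0,\nu_1$ is zero, and one of $\xi_v^+,\xi_v^-$ is zero. Hence
$$D_{\mathcal L}-D_{\mathcal L'}=\min(\nu_1+\xi_v^-,\ \nu_0+\xi_v^+)=\min(\xi_v^+,\nu_1)+\min(\xi_v^-,\nu_0).\tag{7}$$

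Let $\Gamma$ be the smallest member of $\mathcal L_1$. If $T\in\mathcal L_0$ contains $\Gamma$, then $T+v=T\cup(\Gamma+v)\in\mathcal L$. Therefore $\mathcal L_1=\{T\in\mathcal L':T\supseteq\Gamma\}$, and Lemma 3.7 applies to $\nu_1$ with $\Pi=\xi_v^+$. After complementing all sets, it also applies to $\nu_0$ with $\Pi=\xi_v^-$. Writing
$$c_1=y_v(1-e^{-\mathbb E\nu_1}),\qquad c_0=(1-y_v)(1-e^{-\mathbb E\nu_0}),$$
we obtain $e^{-\mathbb E\min(\xi_v^+,\nu_1)}\ge1-c_1$ and $e^{-\mathbb E\min(\xi_v^-,\nu_0)}\ge1-c_0$. The induction hypothesis and (7) now give
$$\begin{aligned}\Pr[R\in\mathcal L]&\le y_ve^{-\mathbb ED_{\mathcal L_1}}+(1-y_v)e^{-\mathbb ED_{\mathcal L_0}}\\&=e^{-\mathbb ED_{\mathcal L'}}(1-c_1-c_0)\\&\le e^{-\mathbb ED_{\mathcal L'}}(1-c_1)(1-c_0)\le e^{-\mathbb ED_{\mathcal L}}.\end{aligned}$$
This proves (6).

If $f$ has no zeros, the theorem is trivial. Otherwise $\mathcal L=\{T:f(T)=0\}$ is a lattice, by submodularity and non-negativity. Since every $|\xi_i|\ge1$, we have $f(R)\le\max(\bar d,\underline d)\,D_{\mathcal L}$. Taking expectations and using (6) gives the bound.

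For optimality, take $f(S)=\bar d|S|$ with all $y_i\to0$, or $f(S)=\underline d|E\setminus S|$ with all $y_i\to1$, according to which of $\bar d$ and $\underline d$ is larger. ∎

**Sample Complexity.** Finally we apply the bound at the points visited by the algorithm of [4]. Let $\mathcal M$ be a matroid on $E$ with no loops, with polytope $P(\mathcal M)$. Let $V>0$ be the maximum of $f$ over its independent sets, and write $\Delta F_j(\mathbf y)=\mathbb Ef_{R(\mathbf y)}(j)$.

**Corollary 3.9.** *Let $\mathbf y\in P(\mathcal M)$ have all coordinates at most $1-1/e$, and let $w_j$ be the average of $m$ independent samples of $f_{R(\mathbf y)}(j)$. There is an absolute constant $c>0$ such that, for $0<\eta\le1$,*
$$\Pr\big[|w_j-\Delta F_j(\mathbf y)|\ge\eta V\big]\le2e^{-cm\eta^2}.$$

*Proof.* We have $f_S(i)\le f(\{i\})\le V$, and $F(\mathbf y)\le V$ by pipage rounding [1, 13]. Apply Theorem 3.4 and (3) with $\mu=\bar d=V$, $\ell=0$ and $u=1-1/e$. For $t\ge e$ this gives
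$$\Pr[f(R(\mathbf y))\ge tV]\le e^{-(t\ln t-2t+e)}.$$
Since $-f(S)\le f_S(j)\le V$, the variable $f_{R(\mathbf y)}(j)/V$ has sub-exponential norm bounded by an absolute constant. The claim is then Bernstein's inequality for averages of such variables [22, Section 2.8]. ∎

The factor $((\bar d+\underline d)/\bar d)^2$ can therefore be dropped from the sample count in [4], with no other change to that algorithm.

## 4 Discussion and Future Work

Negative marginal values change the worst case for sampling from one binomial variable to a product of two. This gives the exact upper-tail exponent (2) for all marginal bounds and coordinate ranges, and the exact two-sided exponent for unrestricted coordinates. The sum $\bar d+\underline d$ is the right scale only near the mean.

We have not determined the one-sided lower-tail exponent at intermediate levels. For $\bar d=\underline d=1$, the product of two truncated Poisson variables suggests that the exponent for falling to $\rho F(\mathbf y)$ is
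$$\min\{h(\alpha)+h(\beta):\alpha,\beta\in[0,1],\ \alpha\beta=\rho\},\qquad h(s)=s\ln s-s+1 .$$
Theorem 3.8 confirms this at $\rho=0$, and we leave the general case as a conjecture. The proof of Theorem 3.4 does not reverse, because the coupling is conditionally independent in only one direction.

## References

[1] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.* 40 (2011) 1740–1766.

[2] M. Feldman, J. Naor and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," *FOCS* 2011.

[3] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," *SODA* 2014.

[4] P. Segui-Gasco and H.-S. Shin, "Fast non-monotone submodular maximisation subject to a matroid constraint," arXiv:1703.06053.

[5] N. Buchbinder and M. Feldman, "Extending the extension: deterministic algorithm for non-monotone submodular maximization," *STOC* 2025.

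[6] A. Kulik, T. Oliveira, R. Schwartz and M. Singh, "If it is good then drop it: a spiteful Poisson process for submodular maximization," arXiv:2608.05062.

[7] C. Chekuri, J. Vondrák and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348.

[8] J. Vondrák, "A note on concentration of submodular functions," arXiv:1005.2791.

[9] N. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," arXiv:1307.2274.

[10] S. Duppala, G. Z. Li, J. Luque, A. Srinivasan and R. Valieva, "Concentration of submodular functions and read-k families under negative dependence," arXiv:2309.05554.

[11] S. Boucheron, G. Lugosi and P. Massart, "On concentration of self-bounding functions," *Electron. J. Probab.* 14 (2009) 1884–1899.

[12] G. Crowley and I. Esnaola, "Symmetry of concentration and scaling for self-bounding functions," arXiv:2509.22375.

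[13] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.* 42 (2013) 265–304.

[14] A. Maurer, "Concentration inequalities for functions of independent variables," *Random Structures Algorithms* 29 (2006) 121–138.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.* 56 (1960) 13–20.

[16] U. Feige, V. Mirrokni and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.* 40 (2011) 1133–1153.

[17] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.* 6 (1996) 556–571.

[18] P.-M. Samson, "Infimum-convolution description of concentration properties of product probability measures, with applications," *Ann. Inst. H. Poincaré Probab. Statist.* 43 (2007) 321–338.

[19] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, "Kantorovich duality for general transport costs and applications," arXiv:1412.7480.

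[20] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML* 2012.

[21] S. Janson, "Poisson approximation for large deviations," *Random Structures Algorithms* 1 (1990) 221–229.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
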